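\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\ClipFloor}{ClipFloor}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ec}{\mathbf{e}_c}
\newcommand{\Hes}{\mathbf{H}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\s}{\bar{\mathbf{s}}}
\newcommand{\at}[1]{^{(#1)}}
\newcommand{\att}[1]{^{(#1),\top}}

\title{A Short Proof of the Error Bound for Artificial to Spiking Neural Network Conversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Zhang et al.\ that bounds the output error of a converted Spiking Neural Network (SNN) by a Hessian-weighted sum of local errors. We regard the output as one function of all the local errors, expand it once, and apply the Cauchy--Schwarz inequality. Piecewise linear approximation, the Hessian recursion and the earlier ReLU theorem are not needed. The proof covers errors of any size and every training loss $L>0$, and it makes explicit a coefficient that the original statement leaves unspecified. A four-neuron example shows that this coefficient has the optimal order in $L$. It also shows that the original inequality can fail at $L=0$, where our proof gives a corrected one.
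\end{abstract}

\section{Introduction}
Spiking Neural Networks (SNNs) are of interest in scientific machine learning because they promise cheap inference on neuromorphic hardware. One way to obtain an SNN is to train an Artificial Neural Network (ANN) and substitute spiking neurons for its activations. Each layer then commits a local error, and calibration reduces these errors one layer at a time \cite{li2021,li2022}. To justify calibration, one must show that the local errors control the error at the output.

For the smooth activations of Physics-Informed Neural Networks (PINNs), Zhang et al.\ \cite[Theorem 1]{zhang} state the bound
\begin{equation}\label{eq:target}
\e\att{n}\Hes\at{n}\e\at{n}\le\sum_{l=1}^n 2^{n-l+1}\,\ec\att{l}\bigl(\Hes\at{l}+K_L\at{l}\sqrt{L}\,\I\bigr)\ec\at{l}.
\end{equation}
Here $\e\at{n}$ is the output error, $\ec\at{l}$ is the local error of layer $l$, $L$ is the training loss, and $\Hes\at{l}$ is its Hessian with respect to the output of layer $l$. They assume that the activation has bounded derivatives up to order two and can be uniformly approximated, together with its derivative, by piecewise linear functions. The statement does not say what $K_L\at{l}$ may depend on.

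Our contributions are the following:
\begin{enumerate}
\item We prove \eqref{eq:target} for every $L>0$ in three short steps, with the same weights and the same Hessians. The approximation hypothesis is dropped.
\item We give $K_L\at{l}$ explicitly. One choice, depending on $L$, works for all conversions of a given ANN. Another is independent of $L$ and works when the sum of the squared local errors is $O(\sqrt L)$.
\item We show that neither restriction can be removed. Inequality \eqref{eq:target} can fail at $L=0$, and in general no coefficient independent of $L$ works without a condition on the errors.
\end{enumerate}

\section{Related Work}
\paragraph{SNN conversion and calibration:} Deng and Gu \cite{deng} reduce the conversion error to Hessian-weighted local errors by linearizing each layer and discarding the remainder. They note that Cauchy's inequality controls the cross terms. The bound with weights $2^{n-l+1}$ for ReLU is credited in \cite{zhang} to Li et al.\ \cite{li2022}. Bu, Li and Yu \cite{bu} prove a Lipschitz bound for ReLU networks in terms of spectral norms. A bound of that type implies \eqref{eq:target} when $K_L\at{l}\sqrt L$ is large enough to dominate the Hessian. It does not give a correction that vanishes with the loss and the local errors, as ours does.

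\paragraph{General activation functions:} The only earlier argument for \eqref{eq:target} that we know is that of \cite{zhang}, which has four lemmas. It builds a second network with a piecewise linear activation, applies the result of \cite{li2022} to it, and compares the Hessians of the two networks by backward induction. We retain its observation that the curvature of the activation contributes $O(\sqrt L)$ to the Hessian, but we use none of its lemmas.

\paragraph{Error propagation and least squares:} Our tools are classical. Expanding the result of a computation in all of its local errors is a standard device of rounding error analysis; see Linnainmaa \cite{linnainmaa}. The splitting of a least-squares Hessian into a Gauss--Newton term and a residual term can be found in \cite[Chapter 10]{nocedal} and, for neural networks, in \cite{botev}. Everything we need is derived below.

\section{Method}
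\subsection{Conversion setup}
Let $(X,Y)$ be the dataset, with all samples stacked into single vectors, so that the weight matrices are block diagonal. The ANN has layers
\[
\phi_l(u)=f(\W\at{l}u+\bb\at{l})\quad(l<n),\qquad \phi_n(u)=\W\at{n}u+\bb\at{n},
\]
where the activation $f$ acts entrywise. It computes $\x\at{0}=X$ and $\x\at{l}=\phi_l(\x\at{l-1})$.

We write $|\cdot|$ for the Euclidean norm of a vector and the spectral norm of a matrix. On the output space $\mathbb{R}^N$ we also use $\langle a,b\rangle=a^\top b/N$ and the associated root-mean-square norm $\|\cdot\|$. As in the proof in \cite{zhang}, the training loss is the mean squared error $L=\|\x\at{n}-Y\|^2$, and $\Hes\at{l}$ is the Hessian at $u=\x\at{l}$ of
\[
u\longmapsto\|\phi_n\circ\cdots\circ\phi_{l+1}(u)-Y\|^2 .
\]
In particular, $v^\top\Hes\at{n}v=2\|v\|^2$.

Let $\s\at{l}$ be the time-averaged output of layer $l$ of the SNN, with $\s\at{0}=X$. The output error and the local errors are
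\[
\e\at{n}=\x\at{n}-\s\at{n},\qquad \ec\at{l}=\phi_l(\s\at{l-1})-\s\at{l}.
\]
We set $\ec=(\ec\at{1},\dots,\ec\at{n})$ and $\delta=|\ec|$, so that $\delta^2=\sum_l|\ec\at{l}|^2$. In \cite{zhang}, the hidden layers of the SNN use a staircase function $\ClipFloor$ in place of $f$. We allow $\s\at{1},\dots,\s\at{n}$ to be arbitrary, which also covers negative spikes and calibrated parameters.

\subsection{Conversion as a perturbation}
For $c=(c_1,\dots,c_n)$, run the ANN and subtract $c_l$ after layer $l$:
\begin{equation}\label{eq:F}
u_0=X,\qquad u_l=\phi_l(u_{l-1})-c_l,\qquad F(c)=u_n .
\end{equation}
By the definition of the local errors, both networks are values of this one function:
\begin{equation}\label{eq:ends}
F(0)=\x\at{n},\qquad F(\ec)=\s\at{n}.
\end{equation}
The discontinuous spiking dynamics only select the point $\ec$, while $F$ is as smooth as $f$. Define
\[
\Lambda=\sup_{c,\;|v|=1}\|DF(c)v\|,\qquad M=\sup_{c,\;|v|=1}\|D^2F(c)[v,v]\|.
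\]
These numbers involve neither the labels $Y$ nor the SNN. The chain rule bounds them in terms of the weights, $\sup|f'|$ and $\sup|f''|$ (Lemma \ref{lem:finite}).

\subsection{The bound for general activation functions}
\begin{theorem}\label{thm:main}
Let $f$ be twice differentiable with $f'$ and $f''$ bounded, and put $\eta=\min\{2\Lambda,\,M\delta/2\}$. For every SNN and every $L\ge0$,
\begin{equation}\label{eq:main}
\e\att{n}\Hes\at{n}\e\at{n}\le\sum_{l=1}^n 2^{n-l+1}\,\ec\att{l}\Bigl(\Hes\at{l}+\bigl(2M\sqrt L+2^l\eta^2\bigr)\I\Bigr)\ec\at{l}.
\end{equation}
Hence, for $L>0$, inequality \eqref{eq:target} holds with $K_L\at{l}=2M+2^l\eta^2/\sqrt L$. In particular, it holds
\begin{enumerate}
\item[(a)] for all SNNs, with $K_L\at{l}=2M+2^{l+2}\Lambda^2/\sqrt L$;
\item[(b)] for all SNNs with $\delta^2\le\kappa\sqrt L$, where $\kappa>0$ is arbitrary, with the loss-independent constant $K_L\at{l}=2M+2^{l-2}\kappa M^2$.
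\end{enumerate}
\end{theorem}

The proof is in the Appendix. In \eqref{eq:main}, the term $2M\sqrt L$ accounts for the difference between $\Hes\at{l}$ and its Gauss--Newton part. The term $2^l\eta^2$ accounts for the Taylor remainder. If errors are propagated only to first order, as in \cite{deng}, the remainder is absent, and the same proof gives \eqref{eq:target} with $K_L\at{l}=2M$ for all $L\ge0$.

\section{Results}
Two examples show why the remainder must be kept. Both have one sample, $n=3$ and an unconverted linear output layer. The hidden spiking neurons have unit threshold and run for $T\ge1$ time steps, so that
\[
\ClipFloor(z)=\max\bigl\{-1,\min\{1,\lfloor Tz\rfloor/T\}\bigr\}.
\]
The input satisfies $0<X<1/T$ and is therefore too weak to cause a spike.

\subsection{Sharpness for a smooth activation}
Take $f=\sin$. Only its values on $[0,\pi]$ matter, so a smooth compactly supported function equal to $\sin$ on $[-\pi,\pi]$ serves equally well. That function meets the hypotheses of \cite{zhang} even if only finitely many linear pieces are allowed. Put $\tau=\sin X\in(0,1)$ and
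\[
\phi_1(u)=\sin u,\qquad \phi_2(u)=\bigl(\sin(u+\pi/2),\,\sin u\bigr),\qquad \phi_3(a,b)=a\cos\tau+b\sin\tau .
\]
Then $\phi_3\circ\phi_2(u)=\cos(u-\tau)$, so $\x\at{1}=\tau$ and $\x\at{3}=1$. Any prescribed loss $L\ge0$ is obtained with the label $Y=1-\sqrt L$. Differentiating $(\cos(u-\tau)-Y)^2$ twice at $u=\tau$ gives $\Hes\at{1}=-2\sqrt L$.

The SNN computes $\s\at{1}=0$, $\s\at{2}=(1,0)$ and $\s\at{3}=\cos\tau$. (The values are the same if the spiking activation is $\ClipFloor\circ f$.) Thus $\ec\at{1}=\tau=\delta$, the other local errors vanish, and \eqref{eq:target} reads
\[
2(1-\cos\delta)^2\le 8\,\delta^2\,\bigl(K_L\at{1}-2\bigr)\sqrt L .
\]

\paragraph{Zero loss.} For $L=0$ this is false for every finite $K_L\at{1}$, however large $T$ is.

\paragraph{Positive loss.} For $L>0$, the estimate $1-\cos\delta\ge\delta^2/2-\delta^4/24\ge 11\delta^2/24$ forces
\[
K_L\at{1}\ge 2+\frac{\delta^2}{20\sqrt L},
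\qquad\text{while Theorem \ref{thm:main} allows}\qquad
K_L\at{1}= 2M+\frac{M^2\delta^2}{2\sqrt L}.
\]
The weight matrices have norms $1,\sqrt2,1$ for every $\tau$, so $M$ is bounded by an absolute constant. The two expressions therefore agree up to a constant factor. Letting $L\to0$ with the network fixed shows that the order $L^{-1/2}$ in (a) is optimal. Moreover, a bounded coefficient requires $\delta^2=O(\sqrt L)$, which is the condition in (b).

\subsection{Piecewise linear activations}
The argument of \cite{zhang} starts from \eqref{eq:target} with $K_L\at{l}=0$ for piecewise linear $f$ (Lemma 1 there). That inequality holds to first order, but it can fail when a neuron moves to another linear piece. Take
\[
\phi_1(u)=\ReLU(u),\qquad \phi_2(u)=\ReLU(1-2u/X),\qquad \phi_3(u)=u .
\]
The layers of the ANN output $X,0,0$, and those of the SNN output $0,1,1$. Only $\ec\at{1}$ is nonzero, and $\Hes\at{1}=0$ because $\phi_2$ vanishes near $X$. The inequality would read $2\le0$. This is the step at which the remainder is lost in \cite{zhang}.

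\section{Conclusion}
The ANN and the SNN outputs are two values of one smooth function of the local errors, and the conversion bound follows from a single expansion of that function. This proves \eqref{eq:target} at every positive loss, under weaker hypotheses and with explicit coefficients. At zero loss \eqref{eq:target} is false in general, and \eqref{eq:main} replaces it. In both cases small local errors imply a small output error, as layerwise calibration requires.

\section*{Appendix}
\begin{lemma}\label{lem:finite}
Under the hypotheses of Theorem \ref{thm:main}, $F$ is twice differentiable, and $\Lambda$ and $M$ have finite upper bounds depending only on $\sup|f'|$, $\sup|f''|$ and $|\W\at{1}|,\dots,|\W\at{n}|$.
\end{lemma}
\begin{proof}
$F$ is a composition of twice differentiable maps. Differentiating \eqref{eq:F} along a line $c+tv$ with $|v|=1$ gives $u_0'=u_0''=0$ and
\[
|u_l'|\le\alpha_l|u_{l-1}'|+1,\qquad |u_l''|\le\alpha_l|u_{l-1}''|+\beta_l|u_{l-1}'|^2 .
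\]
Here $\alpha_l=|\W\at{l}|\sup|f'|$ and $\beta_l=|\W\at{l}|^2\sup|f''|$, with $f$ replaced by the identity for $l=n$. Iterate up to $l=n$ and use $\|\cdot\|\le|\cdot|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $\ec=v_1+\dots+v_n$ with $v_l=(0,\dots,\ec\at{l},\dots,0)$, and put $p_l=DF(0)v_l$.

\emph{Step 1: the Hessian.} By \eqref{eq:F}, $F(tv_l)=\phi_n\circ\cdots\circ\phi_{l+1}(\x\at{l}-t\ec\at{l})$. Differentiate $\|F(tv_l)-Y\|^2$ twice at $t=0$. Since $\|F(0)-Y\|=\sqrt L$,
\begin{equation}\label{eq:hess}
\ec\att{l}\Hes\at{l}\ec\at{l}
=2\|p_l\|^2+2\bigl\langle F(0)-Y,\,D^2F(0)[v_l,v_l]\bigr\rangle
\ge2\|p_l\|^2-2M\sqrt L\,|\ec\at{l}|^2 .
\end{equation}

\emph{Step 2: the expansion.} Let $R=F(\ec)-F(0)-DF(0)\ec$. Taylor's theorem gives $\|R\|\le M\delta^2/2$. Also $\|R\|\le2\Lambda\delta$, because $F(\ec)-F(0)$ and $DF(0)\ec$ each have norm at most $\Lambda\delta$. So, by \eqref{eq:ends},
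\begin{equation}\label{eq:taylor}
-\e\at{n}=p_1+\dots+p_n+R,\qquad \|R\|\le\eta\delta .
\end{equation}

\emph{Step 3: Cauchy--Schwarz.} Since $\sum_{l=1}^n2^{-(n-l+1)}+2^{-n}=1$ and $\delta^2=\sum_l|\ec\at{l}|^2$, the Cauchy--Schwarz inequality applied to \eqref{eq:taylor} gives
\[
\e\att{n}\Hes\at{n}\e\at{n}=2\|\e\at{n}\|^2
\le2\sum_{l=1}^n2^{n-l+1}\|p_l\|^2+2^{n+1}\|R\|^2
\le\sum_{l=1}^n2^{n-l+1}\Bigl(2\|p_l\|^2+2^l\eta^2|\ec\at{l}|^2\Bigr).
\]
Bounding $2\|p_l\|^2$ by \eqref{eq:hess} yields \eqref{eq:main}. Parts (a) and (b) follow from $\eta^2\le4\Lambda^2$ and $\eta^2\le M^2\delta^2/4$, respectively.
\end{proof}

The next two remarks are by-products and are not needed for the theorem.

\paragraph{Activations with corners.} Suppose $f$ is only Lipschitz, as ReLU is, and is twice differentiable near each pre-activation value of the ANN. Let $\Lambda$ be the Lipschitz constant of $F$, and take the supremum defining $M$ at $c=0$ only. The three steps remain valid with $\eta=2\Lambda$, so (a) holds for these activations too.

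\paragraph{The larger of the two losses.} Let $L_*=\max\{L,\|\s\at{n}-Y\|^2\}$. Under the hypotheses of Theorem \ref{thm:main}, inequality \eqref{eq:target} with $L_*$ in place of $L$ holds with the constant $4M$, with no condition on the loss or the errors. Indeed, $\|\e\at{n}\|\le2\sqrt{L_*}$ and $\sum_lp_l=-(\e\at{n}+R)$, so
\[
\|\e\at{n}\|^2\le\Bigl\|\sum_{l=1}^np_l\Bigr\|^2+2\|\e\at{n}\|\,\|R\|
\le\sum_{l=1}^n2^{n-l+1}\|p_l\|^2+2M\sqrt{L_*}\,\delta^2 .
\]
Multiply by $2$, and use \eqref{eq:hess}, $L\le L_*$ and $2^{n-l+1}\ge2$.

\end{document}
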